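# Victory domains and barriers for a visibility-based surveillance-evasion game

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pursuer tries to keep one evader in sight in the presence of an obstacle. Each player can move in any direction with bounded speed. When the obstacle is a ball, we compute the barrier between the two victory domains and determine the winner from every position off this surface, for all speeds and in every dimension $d\ge2$. The barrier is given by elementary formulas and one scalar differential equation. For any bounded convex obstacle in the plane and a strictly faster pursuer, we find the lead that the pursuer needs, up to an additive constant. It is proportional to the perimeter and grows like the square root of a logarithm as the players approach opposite directions. Finally, for every bounded obstacle with $C^3$ boundary and all speeds, we show that the value jumps across a semi-permeable barrier inside the game domain.

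## 1 Introduction

A pursuer wants to keep watching an evader, and the evader wants to hide behind an obstacle that neither of them may enter. The first question about this situation is what Isaacs [6] calls the game of kind: from which positions can the pursuer keep watch forever? A closely related question is where the optimal time to occlusion is discontinuous. This matters for computation, since the standard convergence results for numerical schemes hold away from the discontinuities [1].

Let the obstacle $\Omega\subset\mathbb R^d$ be open and bounded. The evader $E$ (she) and the pursuer $P$ (he) move in $\mathcal D=\mathbb R^d\setminus\Omega$ with $|\dot E|\le\gamma_e$ and $|\dot P|\le\gamma_p$, where $\gamma_e,\gamma_p>0$. The target set and the game domain are
$$
\mathcal T=\{(E,P)\in\mathcal D^2:\ [E,P]\cap\Omega\ne\emptyset\},\qquad \mathcal G=\mathcal D^2\setminus\overline{\mathcal T}.
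$$
The value $V(E,P)$ is the optimal time to reach $\overline{\mathcal T}$. The pursuer's victory domain is $\{V=\infty\}$ and the evader's is $\{V<\infty\}$.

Suppose that $[E,P]$ touches the obstacle at a single point, at distances $d_E$ and $d_P$ from the players. The position is in the *usable part* of $\partial\mathcal T$, near which the evader hides almost at once, if $\gamma_e/d_E>\gamma_p/d_P$. The classical way to find a barrier is to integrate characteristics backwards from the interface $\gamma_ed_P=\gamma_pd_E$. Esteve-Yagüe and Tsai [5] analysed the planar game near this interface. They proved that the boundary profile of $V$ is continuous there if the obstacle is smooth and uniformly convex, whereas a corner produces a jump and a semi-permeable barrier.

Global results are scarce. The game around a single unbounded corner is treated in [3, 12]. A bounded obstacle can be circled and approached from either side, and we know of no earlier solution for one. Bhattacharya, Başar and Hovakimyan [2] studied the disc and found that the classical construction gives a surface lying outside the game domain. They left open whether the evader always wins or the victory domains are separated by some other barrier. Ly and Tsai [10] computed slices of these domains numerically.

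We solve the problem left open in [2], in every dimension, and use the solution to treat all convex obstacles in the plane. The starting point is that the usable part has a second edge, $d_E=0$, which lies outside the range of the estimates in [5]. A barrier does emanate from this edge, however smooth the obstacle is.

Section 2 states the results and Section 3 contains preliminaries. We construct the barrier for a ball in Section 4 and give the winning strategies in Section 5. Sections 6 and 7 deal with convex and with smooth obstacles, and Section 8 concludes. Two calculus lemmas are proved in Appendix A.

## 2 Main contributions

Throughout, the origin lies in $\Omega$, and we write
$$
m=\gamma_e/\gamma_p,\qquad Q=mP,\qquad r=|E|,\qquad q=|Q|.
$$
The rescaled pursuer $Q$ has the same maximum speed as $E$. We denote by $\psi\in[0,\pi]$ the angle between $E$ and $P$.

Let first $\Omega$ be the unit ball. For $x\ge1$ put $h(x)=\arccos(1/x)$ and $g(x)=\sqrt{x^2-1}-h(x)$, and put $g=0$ on $[0,1]$. Then
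$$
\mathcal G=\{\psi<A(r,q)\},\qquad A(r,q)=h(r)+h(q/m).
$$
We describe the barrier for $m\le1$. Let $\psi_0=\arccos m$ and
$$
\ell_0(k)=\begin{cases}2\sin\frac{k-\psi_0}{2},&\psi_0\le k\le\pi-\psi_0,\\ m-\cos k,&\pi-\psi_0\le k\le\pi.\end{cases}
$$
For $0<k<\pi$ and $\ell\ge0$ define
$$
f(\beta)=\frac{\sin\beta+m\sin(k-\beta)-\ell\sin\beta\,\sin(k-\beta)}{\sin k},\qquad N(k,\ell)=\max_{0\le\beta\le k/2}f(\beta).\tag{2.1}
$$
If $m<1$, let $k_1$ be the first $k>\psi_0$ with $\ell_0'(k)=N(k,\ell_0(k))$. Let $\ell_1=\ell_0$ on $[\psi_0,k_1]$, and continue $\ell_1$ by
$$
\ell_1'(k)=N(k,\ell_1(k)),\qquad k_1<k<\pi.\tag{2.2}
$$
If $m=1$, let $k_1=0$ and take the solution of (2.2) with $\ell_1(k)=k$ on $[0,\pi/2]$. Along (2.2), let $\beta_*(k)$ be the maximiser in (2.1), and put
$$
u_*=\frac{\ell_1\cos\beta_*\,\sin(k-\beta_*)}{\sin k},\qquad r_*=\sqrt{(\ell_1')^2+u_*^2}.
$$
We will see that $r_*$ increases from a value $r_1\ge1$ at $k_1$ to infinity.

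For each $r\ge1$, the *front* is the curve in $\mathbb C$ given by
$$
Z_r(k)=e^{-ik}\big(r-\ell(k)e^{-i\omega}\big),\qquad \omega=\arcsin\frac{\ell'(k)}{r}.\tag{2.3}
$$
Here $\ell=\ell_0$ and $k\in[\psi_0,\pi]$ if $r\le r_1$, while $\ell=\ell_1$ and $k\in[\psi_0,r_*^{-1}(r)]$ if $r>r_1$. The front turns out to be a polar graph $\{qe^{-i\widehat\Psi(r,q)}:q_*(r)\le q\le r\}$ with $0\le\widehat\Psi\le\pi$. For $q\ge m$ set
$$
\Psi(r,q)=\begin{cases}A(r,q),&q<q_*(r),\\ \min\{A(r,q),\widehat\Psi(r,q)\},&q_*(r)\le q\le r,\\ \psi_0+g(r)-g(q),&q\ge r.\end{cases}\tag{2.4}
$$

**Theorem 1.** *Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\ge2$, and let $(E,P)\in\mathcal G$.*

1. *If $\gamma_p<\gamma_e$, then $V(E,P)<\infty$.*
2. *If $\gamma_p\ge\gamma_e$, then $\Psi$ is well defined and continuous, and*
$$
V(E,P)=\infty\ \text{ if }\psi<\Psi(r,q),\qquad V(E,P)<\infty\ \text{ if }\psi>\Psi(r,q).
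$$

**Remark 1** (Shape of the barrier). The barrier has up to four pieces.

- For $q\ge r$, its slices are involutes of a circle.
- The first line of $\ell_0$ gives a piece of the surface $r^2-q^2=2|E-e^{i\psi_0}Q|$.
- The second line describes a race in which the evader runs to a point of the obstacle and the pursuer runs to the tangent line at that point.
- Equation (2.2) describes plays with a curved stage, during which the segment $[E,P]$ stays in contact with the obstacle.

The last piece governs the game at large distances, for every convex obstacle in the plane. Put
$$
\Lambda(\psi)=\frac{1+m}{\sqrt2}\sqrt{\log\frac{\pi}{\pi-\psi}}.
$$

**Theorem 2.** *Let $\Omega\subset\mathbb R^2$ be a bounded open convex set containing the origin, with perimeter $L$, and let $\gamma_p>\gamma_e$. There is a constant $C=C(\Omega,m)$ such that, for all $(E,P)\in\mathcal G$,*
$$
|E|-m|P|>\frac{L}{2\pi}\Lambda(\psi)+C\ \Longrightarrow\ V(E,P)=\infty,
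$$
$$
|E|-m|P|<\frac{L}{2\pi}\Lambda(\psi)-C\ \Longrightarrow\ V(E,P)<\infty.
$$

**Remark 2.** No smoothness is assumed, so polygons are included. To leading order, the threshold is the corner barrier $|E|=m|P|$ of [5]. The correction, however, is unbounded. On $\partial\mathcal T$, with both players at a large distance comparable to $r$, we have $\pi-\psi\asymp1/r$. Near such positions the pursuer needs a lead of order $\sqrt{\log r}$.

The race in Remark 1 takes place near every smooth obstacle. Let $\mathbf n$ be the outer unit normal of $\Omega$. A $C^1$ hypersurface $\{B=0\}$ is *semi-permeable* if $\gamma_e|\nabla_EB|=\gamma_p|\nabla_PB|\neq0$ on it.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded with $C^3$ boundary, and let the speeds be arbitrary. Choose $\mathbf x^*\in\partial\Omega$ where the shape operator $K=D\mathbf n(\mathbf x^*)$ is positive definite, and $P^*$ in the tangent hyperplane at $\mathbf x^*$ with*
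$$
[\mathbf x^*,P^*]\cap\overline\Omega=\{\mathbf x^*\},\qquad 0<m|K(\mathbf x^*-P^*)|<1.
$$
*Such a choice is always possible. For a small closed neighbourhood $\Gamma$ of $\mathbf x^*$ in $\partial\Omega$, put*
$$
B(E,P)=\max_{\mathbf x\in\Gamma}\big\{m(\mathbf x-P)\cdot\mathbf n(\mathbf x)-|\mathbf x-E|\big\}.
$$
*There are $C,t_0>0$ and an open neighbourhood $\mathcal N$ of $(\mathbf x^*,P^*)$ in $\mathcal D^2$ such that, on $\mathcal N\cap\mathcal G$,*
$$
V\le C\operatorname{dist}(E,\Omega)\le t_0/2\ \text{ if }B\ge0,\qquad V\ge t_0\ \text{ if }B<0.
$$
*The set $\mathcal S=\{(E,P)\in\mathcal N:B=0,\ E\notin\partial\Omega\}$ is a semi-permeable $C^1$ hypersurface contained in $\mathcal G$. Its closure contains $(\mathbf x^*,P^*)$, and $V$ is discontinuous at every point of $\mathcal S$.*

Several ingredients have precedents. The race is a curved version of the race to a corner in [3, 12], and arcs with a grazing line of sight appear in [12]. The rays shed by such an arc resemble Keller's diffracted rays [8]. Involutes occur as barriers in perimeter defence [11]. The rotation-equivariant strategy of Section 5 generalises the lion's radial strategy [9]; see [7] for the capture game around a disc.

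## 3 Preliminaries

### 3.1 Game set-up

We rescale time so that $\gamma_e=1$. A *strategy* assigns to each admissible trajectory of the opponent an admissible trajectory of the player, in a non-anticipating way. As in [4, 5], $V$ is the infimum over the evader's strategies of the supremum over the pursuer's trajectories of the first time in $\overline{\mathcal T}$.

The pursuer *wins with a margin* if, for every $T$, he has a strategy that confines the position to a compact subset of $\mathcal G$ during $[0,T]$. The evader *wins with a margin* if she has a strategy that reaches a fixed compact subset of $\mathcal T$ within a fixed time.

**Lemma 1.** *If the pursuer wins with a margin, then $V=\infty$. If $\Omega$ is the unit ball, a player who wins with a margin in the plane also does so in $\mathbb R^d$, from any position with the same $(r,q,\psi)$.*

*Proof.* Delay the pursuer's trajectory by a small $\delta>0$. The position still stays in $\mathcal G$ during $[0,T]$. Given a strategy of the evader, a play consistent with both strategies is now built successively on the intervals $[j\delta,(j+1)\delta]$. Hence $V\ge T$.

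For the second claim, call the player $X$ and the opponent $Y$, and let $t_j=j\delta$. The player rests on $[0,t_1]$ and maintains a planar play $(\tilde X,\tilde Y)$ such that $(X(t_{j+1}),Y(t_j))$ is the image of $(\tilde X(t_j),\tilde Y(t_j))$ under a linear isometry.

At time $t_{j+1}$, define $\tilde Y$ on $[t_j,t_{j+1}]$ as follows. It has modulus $|Y|$, its angle with $\tilde X(t_j)$ equals the angle of $Y$ with $X(t_{j+1})$, and it lies on the same side of the line $\mathbb R\tilde X(t_j)$ as $\tilde Y(t_j)$. This folding is 1-Lipschitz, so $\tilde Y$ is admissible. Let $\tilde X$ be the planar reply. Choose a linear isometry $\iota:\mathbb R^2\to\mathbb R^d$ with $\iota\tilde X(t_j)=X(t_{j+1})$ and $\iota\tilde Y(t_{j+1})=Y(t_{j+1})$, and play $X(t+\delta)=\iota\tilde X(t)$.

This continues the induction. The values of $(r,q,\psi)$ in the two plays differ by $O(\delta)$, so a margin survives for small $\delta$. ∎

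### 3.2 Matching angular momenta

In Sections 4–6 we work in $\mathbb C$, and $\psi$ denotes a continuous determination of $\arg E-\arg Q$. We write $\Delta=|q^{-2}-r^{-2}|$.

Suppose $r\ne q$. Let $(\rho_i,\phi_i)$ be the polar coordinates of whichever of $E,Q$ is nearer to the origin, and $(\rho_o,\phi_o)$ those of the other. The inner player has angular momentum $c(t)=\rho_i^2\dot\phi_i$, with $|c|\le\rho_i$. The *matching strategy* of the outer player is
$$
\dot\phi_o=c/\rho_o^2,\qquad \dot\rho_o=-\sqrt{1-c^2/\rho_o^2}.
$$
This system has a unique, non-anticipating solution while $\rho_o>\rho_i$. It gives $|\dot\psi|=|c|\Delta$ and $\dot\rho_o^2\ge\dot\rho_i^2+c^2\Delta$. By the Cauchy–Schwarz inequality,
$$
|\dot\psi|+|p\,\dot\rho_i|\le-\dot\rho_o\sqrt{p^2+\Delta}\qquad\text{for every }p\in\mathbb R.\tag{3.1}
$$

## 4 The barrier for a ball

In this section $\Omega$ is the unit disc and $m\le1$. We first show that the fronts are swept out by straight-line plays, and we find when these plays lose visibility. We then derive the two properties of $\Psi$ that the strategies need.

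### 4.1 Rays

For $0<k<\pi$, $\ell\ge0$ and $c>0$, consider the play
$$
E=e^{ik}(c-iu),\qquad Q=c-iw,\qquad w=u-\ell,\tag{4.1}
$$
in which $u\ge0$ decreases at unit rate. Along it,
$$
r^2=c^2+u^2,\qquad q^2=c^2+w^2,\qquad \psi=k-\arctan\frac uc+\arctan\frac wc.\tag{4.2}
$$
If $\ell=\ell(k)$ and $c=\ell'(k)$, the rotation taking $E$ to $r$ takes $Q$ to $Z_r(k)$. It takes the direction $i$ to $e^{i\vartheta}$, where $\vartheta=\pi-k-\omega$. Differentiating (2.3) gives
$$
\partial_kZ_r=iJe^{i\vartheta},\qquad J=u-\ell-\frac{\ell\ell''}{u}.\tag{4.3}
$$

For $0\le\beta\le k$ put
$$
D_\beta=\sin\beta+m\sin(k-\beta),\qquad M_\beta=\frac{\sin\beta\;E+\sin(k-\beta)\;Q}{D_\beta}.
$$
The point $M_\beta$ runs through the segment from $P$ to $E$. The identity $\sin\beta\,e^{i(k-\beta)}+\sin(k-\beta)e^{-i\beta}=\sin k$ yields
$$
e^{-i\beta}M_\beta=1+\frac{\sin k}{D_\beta}\big(c-f(\beta)+i(u_\beta-u)\big),\qquad u_\beta=\frac{\ell\cos\beta\,\sin(k-\beta)}{\sin k}.\tag{4.4}
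$$
The real part is positive. We record three consequences of (4.4) and (2.1).

- **(a)** If $f(\beta)\le c$, then $M_\beta$ never enters $\Omega$. Otherwise it lies in $\Omega$ exactly for $u$ in an open interval centred at $u_\beta$.
- **(b)** If $0\le\beta'\le\beta$, then $M_\beta\cdot e^{i\beta'}$ is nondecreasing in $u$.
- **(c)** We have $f(k/2)<c$ if and only if $j:=2c\cos\frac k2+\ell\sin\frac k2>1+m$.

For $m<1$, the number $k_1\in(\psi_0,\pi)$ exists because $N(\psi_0,0)=\cos(\psi_0/2)<1=\ell_0'(\psi_0)$, while $N\ge f(0)=m>0=\ell_0'(\pi)$. For $m=1$ and $\ell=k\le\pi/2$, we have $f(0)=1$ and $f'(0)<0$. Also $f(k/2)<1$ by (c), so $N=1$ by Lemma A.1(i). Thus $\ell_1(k)=k$ does solve (2.2) there. In both cases $\ell_1$ exists up to $\pi$, because $N$ is Lipschitz in $\ell$, locally uniformly in $k$.

A *primary ray* is (4.1) with $\ell=\ell_0(k)$, $c=\ell_0'(k)$ and $u\ge u_0:=\sqrt{1-c^2}$. A *secondary ray* is (4.1) with $k\ge k_1$, $\ell=\ell_1(k)$, $c=\ell_1'(k)$ and $u\ge u_*$.

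**Lemma 2.** *Let $m<1$ and $\psi_0<k<\pi$. On the primary ray, $j>1+m$ and the segment $[M_{k/2},E]$ misses $\Omega$. The values of $u$ for which $[P,E]$ meets $\Omega$ form an interval, which is empty if $k\le k_1$.*

*Proof.* For $k\le\pi-\psi_0$ we have $j=2\cos(\psi_0/2)>1+m$. For larger $k$, with $S=\sin(k/2)>1/\sqrt2$,
$$
j-(1+m)=(1-S)\big(2S(1+S)-1-m\big)>0.
$$

At $u=u_0$ we have $E=e^{i\beta_0}$ and $Q=(m-iy)E$. Here $(\beta_0,y)=(\frac{k+\psi_0}2,\sin\psi_0)$ in the first case and $(\beta_0,y)=(\frac\pi2,\sin k)$ in the second, so $k/2<\beta_0<k$. The segment then lies on the tangent line at $E$. By (b), $M_\beta\notin\Omega$ for $\beta\ge\beta_0$ and $u\ge u_0$.

The real part of (4.4) reads
$$
(c-f(\beta))\sin k=\sin\beta\,(E\cdot e^{i\beta}-1)+\sin(k-\beta)\,(Q\cdot e^{i\beta}-m).
$$
Taking $u=u_0$ gives $f(\beta_0)=c$ and $f'(\beta_0)\sin k=y\sin(k-\beta_0)>0$. By Lemma A.1(iii), $f\le c$ on $[k/2,\beta_0]$. Together with (a), this proves the claim about $[M_{k/2},E]$.

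By (c) and Lemma A.1(i), the set $\{\beta\in[0,k/2]:f(\beta)>c\}$ is an interval. It is empty for $k\le k_1$. The last claim follows from (a) and the continuity of $u_\beta$. ∎

**Lemma 3.** *Along (2.2), the maximiser $\beta_*<k/2$ is unique and locally Lipschitz, and*
$$
u_*>\ell/2,\qquad \ell\ell''=u_*(u_*-\ell).\tag{4.5}
$$
*On a secondary ray, $[P,E]$ misses $\Omega$. At $u=u_*$ we have $r>1$, and the segment touches the circle at $M_{\beta_*}=e^{i\beta_*}$. The function $r_*$ is continuous, strictly increasing and unbounded.*

*Proof. Step 1: The identity (4.5).* We have $j>1+m$ for $k$ just above $k_1$. While this holds, $\beta_*$ is unique and locally Lipschitz by Lemma A.1(ii). Write $\beta=\beta_*$. Then
$$
u_*-\frac\ell2=\frac{\ell\sin(k-2\beta)}{2\sin k}>0,\qquad u_*-\ell=-\frac{\ell\sin\beta\cos(k-\beta)}{\sin k}.
$$
By (4.4), at $u=u_*$ the segment $[P,M_{k/2}]$ misses $\Omega$ and contains $M_\beta=e^{i\beta}$. Either $\beta=0$ and this point is $P$, or the segment is tangent to the circle there. In both cases
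$$
m=Q\cdot e^{i\beta}=c\cos\beta-(u_*-\ell)\sin\beta.
$$
Differentiating the maximum in (2.2) now gives
$$
\ell''=\partial_kf+c\,\partial_\ell f=\frac{\cos(k-\beta)\,(m-\ell\sin\beta-c\cos\beta)}{\sin k}=\frac{u_*(u_*-\ell)}{\ell}.
$$
Therefore
$$
j'=2\cos\tfrac k2\,\big(\ell''+\ell/4\big)=2\cos\tfrac k2\,(u_*-\ell/2)^2/\ell>0,
$$
and $j>1+m$ persists up to $k=\pi$.

*Step 2: Visibility.* At $u=u_*$, the segment leaves $e^{i\beta_*}$ towards $E$ without entering $\Omega$. Hence $M_\beta\cdot e^{i\beta_*}\ge1$ for all $\beta\ge\beta_*$, and by (b) this remains true for $u\ge u_*$. Smaller values of $\beta$ are covered by (a). At $u=u_*$ we also have $|M_{k/2}|>1=|M_{\beta_*}|$, so $|E|>1$ by convexity of the norm.

*Step 3: Monotonicity.* The function $r_*$ is locally Lipschitz. On $\{\beta_*=0\}$ we have $r_*^2=m^2+\ell^2$, so $r_*'>0$ almost everywhere on that set.

On $\{\beta_*>0\}$ everything is smooth. Let $\Phi(k,r)$ be the distance from the origin to the line through $r$ and $Z_r(k)/m$, where (2.3) is used with $\ell=\ell_1$ on both sides of $r_*(k)$. By (a), $\Phi(k,\cdot)$ has a local minimum at $r_*(k)$. Differentiating $\Phi_r(k,r_*(k))=0$ gives
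$$
\Phi_{kr}+\Phi_{rr}\,r_*'=0,\qquad \Phi_{rr}\ge0.
$$
By (4.5), $uJ=(u-u_*)(u+u_*-\ell)$, so $J=0$ and $J_r>0$ at this point. By (4.3), $\Phi_{kr}=J_r\,\nabla_Q\Phi\cdot ie^{i\vartheta}$. In the frame (4.1), $ie^{i\vartheta}$ becomes $-1$, and $\nabla_Q\Phi$ is a positive multiple of $e^{i\beta_*}$. As $\beta_*<\pi/2$, we get $\Phi_{kr}<0$, and hence $r_*'>0$.

Finally, $r_*\to\infty$ by Lemma A.2. ∎

### 4.2 Properties of the threshold

A *profile* on $[1,r]$ is a pair of Lipschitz functions $(\bar q(\rho),\bar\psi(\rho))$ with $m\le\bar q\le\rho$, $0\le\bar\psi\le A(\rho,\bar q)$ and
$$
|\bar q'|\le1,\qquad (\bar\psi')^2\le\big(1-(\bar q')^2\big)\big(\bar q^{-2}-\rho^{-2}\big)\quad\text{a.e.}\tag{4.6}
$$
With $T=(r^2+q^2)/2$ and $W=rqe^{i\psi}$, one has
$$
(r^2-q^2)(dr^2-dq^2)-r^2q^2d\psi^2=dT^2-|dW|^2.\tag{4.7}
$$
So profiles are causal curves in three-dimensional Minkowski space, and the rays are light rays.

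Within $\{r\ge1,\ m\le q\le r\}$, define
$$
\mathcal V=\{q\ge q_*(r),\ \widehat\Psi\le A\},\qquad \mathcal U=\{q<r,\ \Psi<A\}\subset\mathcal V.
$$

**Proposition 1.** *The function $\Psi$ is well defined and continuous.*

1. *On $\mathcal U$ we have $r>1$, the function $\Psi$ is $C^1$, and $\Psi_r=\sqrt{\Psi_q^2+\Delta}$.*
2. *Whenever $m\le q\le r$, some profile on $[1,r]$ ends at $(q,\Psi(r,q))$.*

*Proof. Step 1: The fronts are polar graphs.* For $r=1$ the front is the segment $\{m-iy:0\le y\le\sin\psi_0\}$, on which $\widehat\Psi=A$. If $m=1$, then $r_1=1$ and no primary ray is needed.

On a primary ray, either $u_0=\ell/2$ and $\ell''=-\ell/4$, or $u_0\ge\ell/2$ and $\ell''=-u_0$. In both cases $uJ\ge(u-\ell/2)^2$. Together with Lemma 3, this shows that $q\le r$ on every ray and that $J>0$ beyond its initial point. From (4.2) and (4.3),
$$
\partial_kq=-\frac{cJ}{q},\quad \partial_k\psi=\frac{wJ}{q^2}\quad(r\text{ fixed}),\qquad \partial_u\psi=c\Delta\quad(k\text{ fixed}).\tag{4.8}
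$$
For $r>1$, the modulus $|Z_r(k)|$ therefore decreases strictly from $r$ to a final value $q_*(r)$.

Call the curve of initial points of the secondary rays the *edge*. Since $J=0$ there, the edge, parametrised by $r$, has the same derivative as the ray leaving it. Thus $\psi$ is nondecreasing in $r$ along both rays and edge. It starts nonnegative and is at most $k$, so $0\le\widehat\Psi\le\pi$.

At the end point of a front we have
$$
q_*(r)\le m\quad\text{or}\quad\widehat\Psi\ge A.\tag{4.9}
$$
For $r>r_1$ this is the contact in Lemma 3. For $r\le r_1$ it follows from $Z_r(\pi)=1+m-r$.

*Step 2: The front at $r=r_1$.* Let $m<1$, and let $O$ be the set of $Q\in\mathbb C$ for which $[r_1,Q/m]$ meets $\Omega$. It is open and convex, contains the real half-line $(-\infty,m)$, and lies in $\{\operatorname{Re}Q<m\}$. We claim that
$$
Z_{r_1}(k)\in O\qquad\text{for }k_1<k\le\pi.\tag{4.10}
$$
By Lemma 3, $Z_{r_1}(k_1)\in\overline O$. At this point, in the frame (4.1), $\pi/2-\vartheta=\arg E\ge\beta_*\ge0$. Moreover $\partial_k\vartheta=-1-\ell''/u<0$ and $\vartheta(\pi)=0$. Hence $0<\vartheta<\pi/2$ on $(k_1,\pi)$.

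By (4.3), $\operatorname{Re}Z_{r_1}$ decreases strictly there, and $\operatorname{Im}Z_{r_1}$ increases strictly to $0$. So $Z_{r_1}(k)=tZ_{r_1}(k_1)+(1-t)\xi$ with $0\le t<1$ and real $\xi<m$. This proves (4.10).

*Step 3: Regularity.* The two families of fronts are continuous in $(r,k)$ over the closed ranges $r\le r_1$ and $r\ge r_1$. By (4.9), each defines a continuous function through (2.4). By (4.10), these functions agree at $r=r_1$. Hence $\Psi$ is continuous, and in the same way $\mathcal V$ is closed.

At a point of $\mathcal U$ with $q>m$, the parameter $k$ is interior to its range, and $k<k_1$ if $r=r_1$. By (4.8), $(r,k)\mapsto(r,q)$ is locally bi-Lipschitz there, and almost everywhere
$$
\Psi_q=-\frac{w}{cq},\qquad \Psi_r=\frac{u}{cr}.
$$
These expressions are continuous on all of $\mathcal U$, including the side $q=m$. They satisfy $\Psi_r^2+r^{-2}=c^{-2}=\Psi_q^2+q^{-2}$. This proves part 1.

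*Step 4: Profiles ending in $\mathcal V$.* By (4.2), rays satisfy (4.6) with equality in the second condition, and therefore so does the edge. If $q=r$, take the profile $(\rho,\psi_0)$. From a point on a primary ray with $k\le k_1$, follow that ray down to $\rho=1$. From a point on a secondary ray, follow the ray, then the edge, and then, if $m<1$, the primary ray $k_1$. Lemmas 2 and 3 show that these curves are profiles.

There remain the points of $\mathcal V$ on primary rays with $k>k_1$, for which $r\le r_1$. On such a ray, the radii at which $[P,E]$ meets $\Omega$ form an interval. It contains $r_1$ by (4.10), and it does not contain $r$. So it is disjoint from $[1,r]$, and the ray is a profile.

*Step 5: The other profiles.* Put $x=\sqrt{r^2-1}$ and $y=\sqrt{q^2-m^2}$. We claim that $x>y$ outside $\mathcal V$.

Consider a point of a front with $q\ge m$ and $\widehat\Psi>A$, or a point of the edge with $q>m$. By Lemmas 2 and 3, and by continuity if $k=\pi$, the line $PE$ meets the circle at points $X_1,X_2$ of $[P,M]$, where $M=(E+Q)/(1+m)$. They may coincide, but they are not both equal to $M$. Thus
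$$
x^2=|E-X_1||E-X_2|>|E-M|^2=m^2|P-M|^2\ge m^2|P-X_1||P-X_2|=y^2.
$$
If $m\le q<q_*(r)$, apply this to the end point of the front and then decrease $y$. The claim follows.

Outside $\mathcal V$ we have $\Psi=A$. On the surface $\psi=A$ we have $W=(1+ix)(m+iy)$, so (4.7) equals
$$
(x^2-y^2)(dx^2-dy^2)-(m\,dx+dy)^2.
$$
Move on this surface with $x$ decreasing and $mx+y$ constant. Condition (4.6) holds while $x>y$. By the claim, the curve reaches the closed set $\mathcal V$ no later than $x=y$. At the first such point $\Psi=A$ by continuity, and Step 4 completes the profile. ∎

## 5 Victory domains for a ball

We keep the setting of Section 4.

**Proposition 2.** *If $|\psi|<\Psi(r,q)$ initially, the pursuer wins with a margin. If also $q\le r$, he has a strategy under which, for some fixed $s<1$ and at all times,*
$$
q\le r,\qquad |\psi|\le sA,\qquad \psi\text{ lies between }0\text{ and }\psi(0).\tag{5.1}
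$$

*Proof.* By reflection, assume $\psi(0)\ge0$.

*Step 1: The case $q>r$.* The pursuer uses the matching strategy. Since $g'(q)^2=g'(r)^2+\Delta$, inequality (3.1) shows that $|\psi|+g(q)-g(r)$ does not increase. Its initial value is less than $\psi_0$. If $q=r$ is reached, he freezes $\psi$ and plays $Q=e^{-i\psi}E$. At all times $q\ge r\ge1$, so $A\ge\psi_0$, and $A-|\psi|$ is bounded below by a positive constant.

*Step 2: The case $q\le r$.* Take the profile from Proposition 1 and extend it by constants to larger $\rho$. Let $s<1$ be the initial value of $\psi/\Psi$, and put $\chi=\min\{s\bar\psi,\psi(0)\}$. The pursuer plays
$$
Q=F(E),\qquad F(\rho e^{i\phi})=\bar q(\rho)\,e^{i(\phi-\chi(\rho))}.
$$
By (4.6) and the Cauchy–Schwarz inequality,
$$
\bar q^{\,2}\big(|\dot\phi|+|\chi'\dot\rho|\big)^2\le\rho^2\dot\phi^2+\big(1-(\bar q')^2\big)\dot\rho^2.
$$
Hence $|\dot Q|\le|\dot E|$, so the strategy is admissible. It satisfies (5.1).

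*Step 3: The margin.* If $\bar q(1)>m$, then $A$ is bounded below along the profile and (5.1) gives a margin. Suppose $\bar q(1)=m$, so that $\chi(1)=0$. Fix $T$ and a small $\varepsilon>0$. The pursuer first moves radially to $(1+\varepsilon)Q(0)$ and then plays
$$
Q(t)=(1+\varepsilon)F(E(t')),\qquad t'=\frac{t-\varepsilon q(0)}{1+\varepsilon}.
$$
With $\rho=|E(t')|$, we have $r=\rho+O(\varepsilon)$ and $|\psi|\le\chi(\rho)+O(\varepsilon)$ up to time $T$. For $\rho$ bounded away from $1$, the margin $(1-s)A$ survives. For $\rho$ near $1$,
$$
|\psi|\le\frac{\rho-1}{m}+O(\varepsilon)\le h(r)+O(\varepsilon),\qquad A\ge h(r)+h(1+\varepsilon).
$$
Since $h(1+\varepsilon)\sim\sqrt{2\varepsilon}$, there is again a margin. ∎

**Proposition 3.** *Suppose that initially $\psi\ge\Psi(r,q)+4\varepsilon$ with $\varepsilon>0$; here $\psi$ may be negative. Then the evader can force $\psi\ge A+\varepsilon$ within a bounded time. Until then $r$ is nonincreasing, and either $(r,q)\in\mathcal U$ or $r\le q+2$.*

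*Proof.* We describe the play while $\psi<A+\varepsilon$. Choose $0<\eta<m$ such that $\arcsin(\eta/m)\le\varepsilon$ and such that $\Psi\ge\psi_0-\varepsilon$ whenever $r-\eta\le q\le r\le r(0)$.

*Step 1: Matching.* While $q<r-\eta$, the evader uses the matching strategy. By Proposition 1 and (3.1), $\psi-\Psi$ is nondecreasing while $(r,q)\in\mathcal U$. Hence $\Psi\le A-3\varepsilon$, and the play cannot leave $\mathcal U$. In particular $r>1$, so the motion is admissible. Since $-\dot r\ge\sqrt{\eta/r(0)}$, this phase has bounded duration.

*Step 2: The tangent run.* Put $G=\psi+g(q)-g(r)-\psi_0$. At this stage, either $q\ge r$ and $G\ge4\varepsilon$, or $r-\eta\le q<r$ and $\psi\ge\psi_0+3\varepsilon$. The evader runs anticlockwise along the tangent to the circle. This takes time $t_1=\sqrt{r^2-1}$ and increases $\arg E$ by $h(r)$. Throughout the run, $|E|\le|Q|+2$.

We claim that $G\ge2\varepsilon$ on arrival. In this step $r,q,\psi$ denote the values at the start of the run. Rotate so that $\arg Q=-h(\max\{q,r\})$ at that time.

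If $q<r$, then $\operatorname{Im}Q\le t_1(1-q/r)\le\eta$ during the run. So $\arg Q\le\varepsilon$, the angle between the players decreases by at most $\varepsilon$, and the claim follows.

If $q\ge r$, then $\operatorname{Im}Q\le-b$ during the run, where $b=\sqrt{q^2-1}-t_1\ge0$. On $x\ge b$, the function $g(x)+\arcsin(b/x)$ attains its minimum $b$ at $x=\sqrt{1+b^2}$, as differentiation shows. So $g(|Q|)-\arg Q\ge b$ on arrival. The final value of $G$ is then at least $\psi-h(q)+h(r)+b-\psi_0$, which is its value at the start.

*Step 3: Circling.* The evader now runs anticlockwise along the circle. The inequalities $G\ge2\varepsilon$ and $\psi<A+\varepsilon$ give
$$
h(q/m)+g(q)>\psi_0+\varepsilon.
$$
This forces $q\ge1+\eta'$ for some $\eta'>0$ depending only on $m$ and $\varepsilon$. For $q>1$, the gradient of $g(|Q|)-\arg Q$ has length one. So $G$ does not decrease, and these inequalities persist. Therefore $\dot\psi\ge1-1/(1+\eta')$, and $\psi$ reaches $A+\varepsilon$ in bounded time. ∎

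*Proof of Theorem 1.* By Lemma 1, it suffices to win with a margin in the plane. If $m>1$, the evader goes to the circle and runs along it. Then $\dot\psi\ge1-1/m$, so $\psi$ reaches $\pi$ in bounded time.

If $m\le1$, apply Proposition 2 or Proposition 3. In the latter, take $\varepsilon<\pi/2-h(r(0))$. Then $A+\varepsilon<\pi$ throughout the play, so a position with $\psi=A+\varepsilon$ belongs to $\mathcal T$. ∎

## 6 Victory domains for convex obstacles

We first prove Theorem 2 for the disc. We then transfer the strategies to any convex obstacle with the same perimeter. Note that $\Lambda$ changes by a bounded amount when $\pi-\psi$ changes by a bounded factor.

**Lemma 4.** *For the unit disc there is $C_0\ge2$ such that $r\le2q+C_0$ on $\mathcal V$ and, whenever $\psi\ge-\pi/2$ and $|\psi|<A$,*
$$
r-q>\Lambda(|\psi|)+C_0\Rightarrow|\psi|<\Psi,\qquad r-q<\Lambda(|\psi|)-C_0\Rightarrow\psi>\Psi.
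$$

*Proof.* Consider a secondary ray with $\epsilon=\pi-k$ small. Lemma A.2 gives $w\sim u$ and $c/u=O(1/\ell)$, uniformly for $u\ge u_*$. By (4.2),
$$
r-q=\ell\,\frac{u+w}{r+q}=\ell+O(1/\ell),\qquad 0\le k-\psi\le\frac{c\ell}{w^2}=O(\epsilon).
$$
Hence $r\le2q$ and $r-q=\Lambda(\Psi)+O(1)$ on these rays. On the rest of $\mathcal V$, either $r\le r_1$ or $k$ is bounded away from $\pi$, so $r-q$ and $\Lambda(\Psi)$ are both bounded.

Thus $r-q=\Lambda(\Psi)+O(1)$ on all of $\mathcal V$. The first implication follows, because $\Psi=A$ at the other points with $q\le r$.

At those other points we still have $r-q\ge\Lambda(\Psi)-O(1)$. This is clear for $r\le r_1$. For $r>r_1$ it follows by comparison with $(r,q_*(r))\in\mathcal V$, since $A$ increases with $q$. The second implication is now proved for $q\le r$. For $q>r$, the inequalities $-\pi/2\le\psi\le\psi_0+g(r)-g(q)$ would bound both $q-r$ and $\Lambda(|\psi|)$. ∎

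*Proof of Theorem 2.* Scale so that $L=2\pi$, and let $\Omega\subset B(0,R)$. After a reflection, $\psi\in[0,\pi)$ initially.

*Step 1: Two end games.* Suppose that $|E|\le R_1$, where $R_1\ge R$, and that $|P|$ is large in terms of $R_1$. The evader moves radially to the circle of radius $R_1$ and runs twice around it. Meanwhile $\arg P$ changes by less than $2\pi$, so at some time $0\in[E,P]$. Hence $V<\infty$.

Suppose instead that $(E,P)\in\mathcal G$, $|P|\le3R$ and $|E|$ is large. Choose a supporting line of $\Omega$ separating it from $[E,P]$, with outer normal $n$. The pursuer moves a distance $2R$ in the direction $n$ at full speed. At time $t$, the half of the segment next to him is at height at least $t(1/m-1)/2$ above the line. The other half is far from $\Omega$.

With $e=E(0)/|E(0)|$, he next moves in the direction $e$ until $P\cdot e\ge2R$. He then moves perpendicularly to $e$ until he is on the ray from the origin through $E$. This takes bounded time. The half-line $P+\mathbb R_+e$ stays at distance at least $R$ from $\Omega$, and $E-P$ has direction close to $e$. So the segment stays at distance at least $R/2$ from $\Omega$.

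From then on he plays $P=\min\{R_2,|E|/m\}\,E/|E|$, where $R_2\ge2R$ is his current modulus. This map is $1/m$-Lipschitz. The segment is radial and meets $\overline\Omega$ only if $E\in\partial\Omega$. In that case $P=\lambda E$ with $\lambda>1$, and any supporting line separating a nearby evader from $\Omega$ also separates a nearby pursuer. So the position stays in $\mathcal G$. The pursuer wins with a margin, uniformly over compact sets of such initial positions.

*Step 2: Comparison with the disc.* Let $\sigma(\theta)$ be the support function of $\Omega$, so that $0<\sigma\le R$ and $|\sigma'|\le R$. By Cauchy's formula $\sigma$ has mean one. Hence $v(\theta)=\int_0^\theta(\sigma-1)$ is periodic.

A point with $|X|>2R$ lies on two supporting lines. It therefore has two representations
$$
X=(\sigma(\theta)+i\xi)e^{i\theta},
$$
one with $\xi>0$ and one with $\xi<0$. Use the first for $E$ and the second for $P$. With the natural determinations of the angles, $\mu=\theta_P-\theta_E$ satisfies
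$$
\pi-\psi=\mu+\arctan\frac{\sigma(\theta_E)}{\xi_E}+\arctan\frac{\sigma(\theta_P)}{|\xi_P|}.\tag{6.1}
$$
If $\mu=0$, the position is on $\partial\mathcal T$. For $-2\pi/3<\psi\le\pi$, it is in $\mathcal G$ exactly when $\mu>0$. Indeed, this is when the two arcs $\{\theta:X\cdot e^{i\theta}>\sigma(\theta)\}$, for $X=E,P$, overlap.

For a constant $a$, and as long as $\xi+v(\theta)+a$ has the sign of $\xi$, define
$$
\Theta_a(X)=\big(1+i(\xi+v(\theta)+a)\big)e^{i\theta}.
$$
This is a point outside the unit disc with the same angle $\theta$. The map is locally bi-Lipschitz, and almost everywhere
$$
|dX|^2=(\xi-\sigma')^2d\theta^2+(d\xi+\sigma\,d\theta)^2,\qquad |d\Theta_a|^2=(\xi+v+a)^2d\theta^2+(d\xi+\sigma\,d\theta)^2.
$$
Let $|a|\ge a_0:=R+\max|v|$. If $a$ and $\xi$ have opposite signs, $\Theta_a$ does not increase speeds. If they have the same sign, $\Theta_a^{-1}$ does not increase speeds.

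Given $a_E$ and $a_P$, we regard $(E',P')=(\Theta_{a_E}E,\Theta_{a_P}P)$ as a position of the game around the disc, and mark its data with primes. Then $\mu=A'-\psi'$. Suppose that initially $|E|,|P|\ge3R$ and $|E'|,|P'|\ge2$. Comparing (6.1) in the two games gives $\psi'>-\pi/3$, $|\psi'|<A'$ and
$$
r'-q'-\Lambda(|\psi'|)=r-q-\Lambda(\psi)+O(1).\tag{6.2}
$$
The constant depends only on $\Omega,m,a_E,a_P$.

*Step 3: The evader.* Take $a_E=a_0$ and $a_P=a$, with $a$ large, and then take $C$ large. Assume $r-q<\Lambda(\psi)-C$.

On $\mathcal G$, a bound on either $|E|$ or $|P|$ keeps $\psi$ away from $\pi$. Hence $|P|$ is as large as we wish. By Step 1 we may assume $|E|>3R$. By (6.2) and Lemma 4, $\psi'>\Psi(r',q')$.

The evader applies Proposition 3 against $P'=\Theta_aP$ and plays $E=\Theta_{a_0}^{-1}E'$. Both maps respect the speed bounds. She continues until $|E|=3R$ or $|P'|=2$. If neither happens, $\mu$ reaches zero in bounded time and the game ends.

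Otherwise, at the stopping time $|P|\ge a-O(1)$ and $|E|\le R_1$, with constants independent of $a$. When $|P'|=2$, the bound on $|E|$ comes from $r'\le2q'+C_0$. For large $a$, Step 1 finishes the game.

*Step 4: The pursuer.* Take $a_E=-a_0$ and $a_P=-a$, again with $a$ and then $C$ large. Assume $r-q>\Lambda(\psi)+C$. Then $|E|$ is large, so by Step 1 we may assume $|P|>3R$. By (6.2) and Lemma 4, $q'<r'$ and $|\psi'|<\Psi(r',q')$.

The pursuer answers $E'=\Theta_{-a_0}E$ with the strategy (5.1), and plays $P=\Theta_{-a}^{-1}P'$ until $|P|=3R$. During this phase $r'\ge q'$ gives $|E|\ge ma-O(1)$, so the maps remain defined. By (5.1), $\mu\ge(1-s)A'$ is bounded below. By (5.1) and (6.1),
$$
\psi>-\pi/3-2\arcsin(1/3)>-2\pi/3.
$$
Thus, on bounded time intervals, the position stays in a compact subset of $\mathcal G$. If $|P|=3R$ is reached, Step 1 applies. The pursuer wins with a margin, and $V=\infty$ by Lemma 1. ∎

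## 7 Discontinuities near a smooth obstacle

*Proof of Theorem 3.* A point of $\overline\Omega$ farthest from the origin can serve as $\mathbf x^*$, with any sufficiently close $P^*\ne\mathbf x^*$ in the tangent hyperplane. We work in a small neighbourhood of $(\mathbf x^*,P^*)$. Write $\tau(\mathbf x)=m(\mathbf x-P)\cdot\mathbf n(\mathbf x)$ and $\delta=\operatorname{dist}(E,\Omega)$, and let $\bar{\mathbf x}$ be the point of $\partial\Omega$ nearest to $E$.

*Step 1: The maximiser.* At $(\mathbf x^*,P^*)$, the tangential gradient of $\tau$ is $mK(\mathbf x^*-P^*)$. So $\tau$ is $\lambda$-Lipschitz on $\Gamma$ for a fixed $\lambda<1$. Comparing a maximiser $\mathbf x$ with $\bar{\mathbf x}$ gives
$$
|\mathbf x-E|\le\frac{1+\lambda}{1-\lambda}\,\delta.\tag{7.1}
$$
If $\delta=0$, then $\mathbf x=E$. If $\delta>0$, parametrise $\partial\Omega$ as a graph over the tangent hyperplane at $\bar{\mathbf x}$, with coordinate $\delta\zeta$. On bounded sets of $\zeta$, the Hessian of $(\tau(\mathbf x)-|\mathbf x-E|)/\delta$ is within $O(\delta)$ of that of $-\sqrt{1+|\zeta|^2}$. The maximiser is therefore unique, and hence continuous in $(E,P)$. Consequently
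$$
\nabla_PB=-m\,\mathbf n(\mathbf x),\qquad\text{and}\qquad \nabla_EB=\frac{\mathbf x-E}{|\mathbf x-E|}\quad\text{if }\delta>0.
$$
Thus $\mathcal S$ is a semi-permeable $C^1$ hypersurface. Since $B(\mathbf x^*,P^*)=0$ and $\nabla_PB\neq0$, its closure contains $(\mathbf x^*,P^*)$.

*Step 2: $B\ge\delta$ on $\overline{\mathcal T}$.* Let $(E,P)\in\mathcal T$ and $e=(E-P)/|E-P|$. Let $\mathbf y=E-se$ be the point where the segment from $E$ first enters $\Omega$. Then $e\cdot\mathbf n(\mathbf y)\ge0$, so $\tau(\mathbf y)\ge0$.

As the neighbourhood shrinks, $s\to0$ and $e\cdot\mathbf n(\mathbf y)\to0$. Hence $\delta=o(s)$ and $\bar{\mathbf x}=\mathbf y+se+o(s)$. Since $K$ is positive definite, $\tau(\bar{\mathbf x})\ge\tau(\mathbf y)+c_0s$ for a fixed $c_0>0$. Therefore $B\ge\tau(\bar{\mathbf x})-\delta\ge\delta$. By continuity this holds on $\overline{\mathcal T}$. In particular, $\mathcal S$ and $\{B<0\}$ lie in $\mathcal G$.

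*Step 3: The two sides.* Suppose $B\ge0$. By (7.1), $(E-\mathbf x)\cdot\mathbf n(\mathbf x)=\delta+O(\delta^2)\ge0$. As $\Omega$ is locally convex, the evader can run straight to $\mathbf x$. On arrival we still have $(\mathbf x-P)\cdot\mathbf n(\mathbf x)\ge0$, whatever the pursuer does. The position is then in $\overline{\mathcal T}$, so $V\le|\mathbf x-E|\le C\delta$.

Suppose $B<0$. On successive time intervals of length $\eta$, the pursuer moves at full speed in the direction $\mathbf n(\mathbf x)$ computed at the start of the interval. The function $B$ is 1-Lipschitz in $E$, and $\nabla_PB$ is uniformly continuous. So $B$ increases by at most $o(\eta)$ on each interval. For small $\eta$ it stays negative up to a fixed time $t_0$, chosen so that no play starting in a smaller neighbourhood $\mathcal N$ leaves the larger one before then. By Step 2, $V\ge t_0$.

Finally, shrink $\mathcal N$ so that $C\delta\le t_0/2$. Every point of $\mathcal S$ is a limit of points with $B<0$, so $V$ is discontinuous there. ∎

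## 8 Summary and conclusion

Around a ball, rotational symmetry reduces the game of kind to a question about causal curves in Minkowski space, and this question can be answered explicitly. In the plane, the solution for the disc determines the lead that a faster pursuer needs around any bounded convex obstacle, up to an additive constant. Smoothness of the obstacle removes the jump at the interface studied in [5], but a barrier remains at the other edge of the usable part.

We have not computed the finite values of $V$, nor the outcome at every point of the barrier itself. The exact barrier for a non-circular obstacle, and the complete discontinuity set inside the evader's victory domain, are left open.

## Appendix A. Auxiliary lemmas for Sections 4 and 6

**Lemma A.1.** *Let $m\le1$, $0<k<\pi$ and $\ell\ge0$.*

*(i) On $[0,k/2]$, the function $f$ is increasing, then decreasing, then increasing, where some of these pieces may be absent.*

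*(ii) Where $N>f(k/2)$, the maximiser in (2.1) is unique and locally Lipschitz in $(k,\ell)$. It is smooth where it is positive.*

*(iii) If $f'(\beta_0)\ge0$ for some $\beta_0\in(k/2,k)$, then $f$ is nondecreasing on $[k/2,\beta_0]$.*

*Proof.* In the variable $z=\sin(k/2-\beta)$, the function $f\sin k$ equals
$$
p(z)=(1+m)\sin\tfrac k2\,\sqrt{1-z^2}-(1-m)\cos\tfrac k2\;z-\ell\big(\sin^2\tfrac k2-z^2\big).
$$
The derivative $p'$ is strictly concave on $[0,1)$ and strictly convex on $(-1,0]$. Moreover $p'(0)\le0$, and $p'(z)\to-\infty$ as $z\to1$. This gives (i) and (iii).

In case (ii), $p'$ is positive somewhere in $(0,\sin\frac k2)$. Its largest zero $z_2\in(0,1)$ is therefore simple and depends smoothly on $(k,\ell)$. The maximum is attained only at $z=\min\{z_2,\sin\frac k2\}$. ∎

**Lemma A.2.** *Let $\ell=\ell_1$ and $c=\ell_1'$. As $\epsilon=\pi-k\to0$,*
$$
\ell^2=\frac{(1+m)^2}{2}\log\frac1\epsilon+O(1),\qquad c\sim\frac{(1+m)^2}{4\ell\epsilon},\qquad u_*\sim\frac{1+m}{2\epsilon}.
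$$

*Proof.* On $[0,k/2]$ we have $\sin(k-\beta)=\sin(\beta+\epsilon)\ge\sin\beta$. So $f<0$ where $\ell\sin\beta>1+m$. On the remaining range,
$$
f(\beta)\sin\epsilon=(1+m)\sin\beta-\ell\sin^2\beta+O(\epsilon).
$$
If $\ell$ were bounded, this would give $\ell'\ge c_0/\epsilon$ for some $c_0>0$, a contradiction. Hence the increasing function $\ell$ tends to infinity. Also $\ell'\le2/\sin\epsilon$, so $\ell=O(\log(1/\epsilon))$.

Maximising the quadratic gives $\ell\sin\beta_*\to(1+m)/2$ and
$$
(\ell^2)'=2\ell c=\frac{(1+m)^2}{2\sin\epsilon}+O(\ell).
$$
The error is integrable, which proves the first two claims. The third follows from $u_*=\ell\cos\beta_*\sin(\beta_*+\epsilon)/\sin\epsilon$. ∎
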